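# Nearly Minimax-Optimal Federated Policy Gradient for Every Profile of Heterogeneous Computations

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated reinforcement learning (FRL), agents that train one policy may differ both in their environments and in how fast they generate trajectories. For this setting, Zhu and Gong state that $O(\varepsilon^{-4})$ trajectories per agent give a gradient norm of $\varepsilon$. We determine the best attainable accuracy, up to logarithmic factors, for every profile of computation capabilities. Speeds may vary across agents and over time, and the cost of a rollout may depend on its trajectory. We give an algorithm that exchanges only parameter-sized vectors and whose bound has no logarithmic loss. We also prove a lower bound for all algorithms, on actual Markov decision processes with a known policy class. If each of $K$ agents needs a fixed time $h_k$ per trajectory, our algorithm needs time $O(Q_\varepsilon\varepsilon^{-1}+\bar hK^{-1}\varepsilon^{-3})$, where $Q_\varepsilon$ is the $(1-\varepsilon)$-quantile of the $h_k$ and $\bar h$ is their mean. The best earlier bound known to us is $\tilde O(\max_k h_k\,\varepsilon^{-2}+\bar hK^{-1}\varepsilon^{-7/2})$.**

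## I. Introduction

FRL lets several agents learn a common policy while their trajectories stay local. When the environments differ, a fast agent cannot collect data on behalf of a slow one. The learning accuracy therefore depends on the whole profile of the agents' capabilities, and not only on their total.

Zhu and Gong [1] studied this dependence for the FedHPG algorithm, in which agent $k$ runs $\tau_k$ local iterations with batch size $B_k$ in each round. Their Theorem 1 contains a drift term that decreases with neither the number of rounds nor the batch sizes. It leads to $O(\varepsilon^{-4})$ rounds and $O(\varepsilon^{-4})$ trajectories per agent. (Here $\varepsilon$ is the gradient norm, so their $\epsilon$ is our $\varepsilon^2$.) Later work improved the exponent, but either requires equal computations [2] or pays for the slowest agent at every policy update [3].

This paper characterizes how the attainable accuracy depends on the profile. Its contributions are the following.

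- We define an explicit quantity $\varepsilon^*(T)$ from the computation profile alone. We propose Buffered FedHPG (FedHPG-B), which reaches accuracy $O(\varepsilon^*(T))$ in time $T$. It needs no similarity between environments, no Hessian evaluations and no assumption on importance weights.
- In the protocol of [1], the squared gradient norm after $T$ rounds is $O\big(T^{-1}+(K^{-2}T^{-1}\sum_k(\tau_kB_k)^{-1})^{2/3}\big)$. For constant speeds, we improve both terms of the time complexity in [3].
- We prove that no algorithm improves on $\varepsilon^*(T)$ by more than a polylogarithmic factor, for any profile. This holds even if the agents share their raw trajectories instantly.

Section II discusses earlier work, and Section III gives the model and the algorithm. Sections IV and V state the upper and lower bounds. Section VI concludes, and the appendices prove the two theorems.

## II. Related Work

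**Federated Policy Gradient.** Wang et al. [2] obtain $O(\varepsilon^{-3}/K)$ trajectories per agent in heterogeneous environments. Their agents perform equal numbers of local steps, and the variance of the importance weights is assumed to be bounded. The closest work is Malenia NIGT [3], which allows unequal speeds and has the time complexity quoted in the abstract. It assumes a Lipschitz Hessian of the log-policy. Plain averaging after unequal numbers of local steps is known to target a reweighted objective [4], so our proofs do not build on the bound in [1].

**Variance Reduction.** Our server uses the STORM recursion [5] with normalized steps as in SPIDER [6]. Importance-weighted gradient differences come from [7], and controlling the weights through the step length comes from [8]. For one agent, Paczolay et al. [9] obtain $O(\varepsilon^{-3})$ trajectories without an importance-weight assumption. The faster rate in [10] needs such an assumption. The lower bounds in [3] and [9] concern black-box oracles and do not cover algorithms that observe trajectories.

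**Heterogeneous Computations.** Optimal time complexities for stochastic gradient oracles are known for fixed speeds [11] and time-varying speeds [12]. We take the description by cumulative work from [12]. Timeouts for random computation times appear in [13], data-dependent delays in [14], and bounds through delay quantiles in [15]. Random truncation with reweighting is a standard Monte Carlo device [16]. Sampling in inverse proportion to the square root of the cost is also classical; see [17] for a recent use in learning.

Our hard instances borrow the two-sided monotone gates of Carmon et al. [18]. They also use periodicity to hide all stationary points of a bounded function, an idea of Hollender and Zampetakis [19].

## III. Federated Reinforcement Learning with Heterogeneous Computations

Agent $k\in\{1,\dots,K\}$ has its own Markov decision process (MDP) with horizon $H$. The state space, the action space and the policy class $\{\pi_\theta:\theta\in\mathbb R^d\}$ are shared. A trajectory $l$ has return $R_k(l)\in[0,1]$. For weights $w_k\ge0$ that sum to one, the objective is

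$$J(\theta)=\sum_k w_kJ_k(\theta),\qquad J_k(\theta)=\mathbb E_{l\sim p_k(\cdot|\theta)}R_k(l).$$

With bounded rewards, the objective of [1] has this form after an affine rescaling.

By time $T$, agent $k$ can perform $W_k(T)$ units of work. The function $W_k$ is deterministic, continuous and strictly increasing, with $W_k(0)=0$. We write $W_k(I)$ for the work available in an interval $I$.

A rollout requires a random amount of work $S\ge1$. The conditional law of $S$ given the trajectory is arbitrary, but does not depend on $\theta$. Each rollout uses fresh randomness. An agent runs one rollout at a time and learns $S$ only on completion. It may abandon a rollout after spending at least one unit of work on it.

As in [3], time measures trajectory generation, and communication is counted separately. The protocol of [1] is the case $S=1$ and $W_k(T)=\tau_kB_kT$, with one round per unit of time.

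### A. Algorithm Description

Write $\pi_\theta(l)=\prod_h\pi_\theta(a_h|s_h)$. For a trajectory generated by $\pi_\vartheta$, the importance-weighted REINFORCE estimator is

$$g_k(\theta;l,\vartheta)=R_k(l)\,\nabla\pi_\theta(l)/\pi_\vartheta(l).$$

FedHPG-B divides $[0,T]$ into $2E$ epochs, each containing $m$ communication rounds. Let $t_{k,n}$ be one fifth of agent $k$'s work in epoch $n$. Fix an integer $M\ge\max\{1,\max_{k,n}t_{k,n}\}$. During an epoch, each agent fills a new buffer and answers the server from older buffers.

An *attempt* with limit $t\ge1$ draws $U$ uniformly from $(0,1)$ and runs a rollout for at most $\min\{t,U^{-2}\}$ units of work. Its weight is $Y=\sqrt S$ if the rollout finishes, and $Y=0$ otherwise.

A buffer is a list of weighted *slots*. An empty slot has weight zero and costs nothing. Buffer $0$ consists of infinitely many empty slots, and we set $t_{k,0}=0$.

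**Algorithm 1: FedHPG-B**

*Input:* the epochs, $m$, and $\theta_0=\theta_1$. Set $v_0=0$, $\beta=1/m$ and $\eta=1/(4\Lambda m)$, with $\Lambda$ as in Assumption 1 below.

*Agent $k$ in epoch $n$.* Let $t=t_{k,n}$, and let $\vartheta_n$ be the first parameter of the epoch. If $t<1$, buffer $n$ consists of $2mM$ empty slots. Otherwise, using $\pi_{\vartheta_n}$ and limit $t$:

1. Make pilot attempts until their total cost reaches $2t$. Let $\nu$ be their number, discard them, and set $p=\nu/(400mM)$.
2. Append slots to buffer $n$ as long as it has fewer than $2mM$ slots and their total cost is at most $t$. With probability $p$, a slot holds a new attempt and has weight $Z=Y/p$. Otherwise it is empty.

*Round $j$, in epoch $n$.*

3. Each agent draws $M$ slots, one at a time. Each draw takes the first unused slot of the newest buffer among $0,\dots,n-1$ that still has one. The agent sends
$$u_{k,j}=\frac1M\sum_{\text{draws}}Z\,\big[g_k(\theta_j;l,\vartheta)-(1-\beta)g_k(\theta_{j-1};l,\vartheta)\big],$$
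where $l$ and $\vartheta$ are the trajectory and the sampling parameter of the slot.
4. The server sets $v_j=(1-\beta)v_{j-1}+\sum_kw_ku_{k,j}$. It broadcasts $\theta_{j+1}=\theta_j+\eta v_j/\|v_j\|$, with $0/0=0$.

*Output.* Let $\bar v$ be the average of $\|v_j\|$ over the last $E$ epochs. Return $\hat\theta=\theta_j$, where $j$ is uniform among the rounds of these epochs with $\|v_j\|\le2\bar v$.

Every attempt costs between $1$ and $t$. Hence $\nu\le3t$, so $p<1$, and steps 1 and 2 together use at most $3t+2t$ units of work. They therefore fit into the epoch.

## IV. Convergence Analysis of FedHPG-B

Throughout, $C$ and $c$ denote positive absolute constants.

**Assumption 1. (Regular policy)** The log-policy is twice continuously differentiable, with $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le F$. We put $\Lambda=\max\{HG,\sqrt{HF}\}$.

This is Assumption 2 of [1].

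**Assumption 2. (Work envelope)** For every $\theta$, the work of a rollout of agent $k$ is stochastically dominated by a random variable $S_k\in[1,\infty)$.

No moment of $S_k$ has to be finite. Let $q_k(t)=\mathbb E\min\{1,\sqrt{S_k/t}\}$, with $q_k(0)=1$, and define

$$\rho(t_1,\dots,t_K)=\sum_kw_k\Pr(S_k\ge t_k)+\Big(\sum_kw_k^2q_k(t_k)^2\Big)^{1/2}.\tag{1}$$

The first term is the weight of the trajectories that do not fit into the budgets $t_k$. The second is a sampling error. For an interval $I$, write $\rho(I)=\rho(W_1(I),\dots,W_K(I))$. Define

$$\varepsilon^*(T)=\inf\Big\{\frac1n+\max_{i\le n}\rho(I_i)\Big\},\tag{2}$$

where the infimum is over all $n$ and all partitions of $[0,T]$ into intervals $I_1,\dots,I_n$. We have $0<\varepsilon^*(T)\le2$, because $\rho\le2$ always and $\rho\ge1$ on sufficiently short intervals.

**Theorem 1.** Under Assumptions 1 and 2, FedHPG-B satisfies

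$$\big(\mathbb E\|\nabla J(\hat\theta)\|^2\big)^{1/2}\le C\Lambda\Big(\frac1E+\frac1m+\max_{1\le n\le 2E}\rho(t_{1,n},\dots,t_{K,n})\Big).\tag{3}$$

For a suitable choice of the epochs and of $m$, the right side is at most $C\Lambda\,\varepsilon^*(T)$, and the algorithm uses $O(\varepsilon^*(T)^{-2})$ rounds.

**Remark 1.** The bound has no drift term, and it does not depend on $d$ or on how different the environments are. The agents need their own budgets $t_{k,n}$, but not the laws of the $S_k$. For constant speeds, equal epochs and $m=E$ suffice, so $E$ is the only tuning parameter.

**Remark 2.** A stored trajectory remains useful while the parameter moves a distance of order $1/\Lambda$. Only about $1/\varepsilon$ consecutive sampling periods are therefore needed, although there are about $1/\varepsilon^2$ updates. This is how the algorithm avoids the cost $\max_kh_k\,\varepsilon^{-2}$, which is necessary for gradient oracles [11]. Each trajectory is used in at most one round, at two parameter values. Any latency in answering the server is paid once per round and is not part of $T$.

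**Corollary 1. (Protocol of [1])** Suppose that agent $k$ can generate $\tau_kB_k$ trajectories per round. Let $V=\sum_kw_k^2/(\tau_kB_k)$. With one vector sent in each direction per agent and round, $T$ rounds give

$$\mathbb E\|\nabla J(\hat\theta)\|^2\le C\Lambda^2\Big(\frac1T+\Big(\frac VT\Big)^{2/3}\Big).$$

*Proof.* Here $S_k=1$, so no rollout is abandoned. Take epochs of $m=\lceil\max\{6,\sqrt T,(VT^2)^{1/3}\}\rceil$ rounds and $E=\lfloor T/(2m)\rfloor$. Then $t_{k,n}=m\tau_kB_k/5>1$ and $\rho=\sqrt{5V/m}$, so (3) gives the claim. If $E=0$, the claim follows from $\|\nabla J\|\le\Lambda$. ∎

For equal weights and equal computations, this is the rate of [2] without its importance-weight assumption. For unequal computations, the harmonic mean of the $\tau_kB_k$ takes the place of their common value.

**Corollary 2. (Constant speeds)** Let $W_k(T)=T/h_k$ and $D_k=h_kS_k$. For $0<\varepsilon<1$, put

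$$Q_\varepsilon=\min\Big\{x:\sum_kw_k\Pr(D_k>x)\le\varepsilon\Big\},\qquad V_\varepsilon=\sum_kw_k^2\Big(\mathbb E\sqrt{\min\{D_k,Q_\varepsilon\}}\Big)^2,$$

and $T_\varepsilon=Q_\varepsilon/\varepsilon+V_\varepsilon/\varepsilon^3$. Then $\varepsilon^*(2T_\varepsilon)\le4\varepsilon$ and $\varepsilon^*(T_\varepsilon/2)\ge\varepsilon$.

*Proof.* For an interval of length $t\ge Q_\varepsilon$,

$$0\le q_k(t/h_k)-t^{-1/2}\,\mathbb E\sqrt{\min\{D_k,Q_\varepsilon\}}\le\Pr(D_k>Q_\varepsilon).$$

Thus $t\ge Q_\varepsilon+V_\varepsilon/\varepsilon^2$ implies $\rho\le3\varepsilon$. Taking $\lceil1/\varepsilon\rceil$ equal intervals proves the first claim. Conversely, $\rho<\varepsilon$ forces $t\ge Q_\varepsilon$, and then $t\ge V_\varepsilon/\varepsilon^2$. A value below $\varepsilon$ in (2) needs more than $1/\varepsilon$ such intervals, and hence $T>T_\varepsilon/2$. ∎

**Remark 3.** Taking $S_k=1$ and $w_k=1/K$ gives the bound in the abstract. Compared with [3], the straggler term improves by a factor of at least $1/\varepsilon$, and the statistical term by at least $1/\sqrt\varepsilon$. The number of rounds has the same order. The slowest $\varepsilon K$ agents may be arbitrarily slow.

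Heavy tails are covered as well. If $w_k=1/K$ and $\Pr(D_k>x)=x^{-\alpha}$ for $x\ge1$, with a fixed $\alpha>1/2$, then $T_\varepsilon\asymp\varepsilon^{-1-1/\alpha}+K^{-1}\varepsilon^{-3}$. This includes rollout times with infinite mean.

## V. A Matching Lower Bound

We now allow any randomized algorithm. It may know the policy class, the functions $W_k$ and the laws of the $S_k$. It may choose actions arbitrarily, share all observations instantly, and compute without limit.

**Theorem 2.** Fix $H\ge2$, $G,F,T>0$, and any profile $(w_k,W_k,S_k)_{k\le K}$. Let $N=\sum_kW_k(T)+K+2$. There is a policy class with $d=O(\log N)$ that satisfies Assumption 1 and has the following property. For every algorithm that returns $\hat\theta$ by time $T$, there are MDPs in which agent $k$'s rollout work is distributed as $S_k$ and

$$\Pr\Big(\|\nabla J(\hat\theta)\|\ge\frac{c\,\min\{G,\sqrt F\}}{\log^{5/2}N}\;\varepsilon^*(T)\Big)\ge\frac34.$$

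**Remark 4.** For fixed $H$, $G$ and $F$, Theorems 1 and 2 determine the minimax accuracy within a factor $O(\log^{5/2}N)$, separately for each profile. In particular, both terms of $T_\varepsilon$ are necessary, up to this factor in the accuracy. The algorithm may return any approximately stationary point, including a minimum or a saddle point.

## VI. Conclusion and Future Work

The quantity (2) describes, up to logarithms, how heterogeneous computations limit federated policy optimization. FedHPG-B attains it without sharing trajectories. We have not optimized the dependence on $H$, $G$ and $F$, and we do not claim that the number of communication rounds is optimal. Closing the logarithmic gap and choosing the epochs online for unknown time-varying speeds are left for future work.

## Appendix A. Proof of Theorem 1

Assumption 1 gives

$$\|\nabla\pi_\theta(l)\|\le\Lambda\pi_\theta(l),\qquad\|\nabla^2\pi_\theta(l)\|\le2\Lambda^2\pi_\theta(l),\qquad\frac{\pi_\theta(l)}{\pi_\vartheta(l)}\le e^{\Lambda\|\theta-\vartheta\|}.\tag{4}$$

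Hence, for any $0\le\varphi(l,S)\le1$, the function $\Phi(\theta)=\mathbb E_\theta\varphi$ satisfies

$$\|\nabla\Phi\|\le\Lambda\Phi,\qquad\|\nabla^2\Phi\|\le2\Lambda^2\Phi.\tag{5}$$

We will also use $2\Lambda^2\eta+\beta\Lambda\le2\Lambda/m$.

Let $\mathcal G_n$ be the $\sigma$-field generated by epochs $1,\dots,n$. Call a buffer *complete* if it receives $2mM$ slots.

**Lemma 1.** Fix $k$ and $n$ with $t=t_{k,n}\ge1$, and put $\mu=\sqrt t\,q_k(t)$. Conditionally on $\mathcal G_{n-1}$:

(a) An attempt satisfies $\mathbb E[Y\mid l,S]=\mathbf 1\{S\le t\}$ and $\mathbb EY^2\le\mu$.

(b) $\mathbb E[\mu/p]\le2400\,mM\,q_k(t)^2$.

(c) The buffer is incomplete with probability at most $1/64$.

*Proof.* For $S\le t$, the attempt finishes with probability $S^{-1/2}$. Also, $\mathbb E\sqrt{\min\{S,t\}}\le\mu$ by Assumption 2. This proves (a). The mean cost $\bar c$ of an attempt satisfies

$$\bar c\le\mathbb E\int_0^{\min\{S,t\}}x^{-1/2}dx\le2\mu.$$

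The pilot costs are independent and lie in $[0,t]$. The event $\nu\le y$ means that the first $\lfloor y\rfloor$ of them sum to at least $2t$. The Chernoff bound gives $\Pr(\nu\le y)\le(ey\bar c/(2t))^2$. Therefore

$$\mathbb E[1/\nu]\le\int_0^\infty\min\{1,(e\bar c/(2tx))^2\}\,dx=e\bar c/t\le6\mu/t,$$

which proves (b).

Wald's identity gives $\bar c\,\mathbb E\nu\le3t$. If slots were generated without stopping, the first $2mM$ would have expected cost $2mM\bar c\,\mathbb Ep\le3t/200$. The buffer is incomplete only if this cost exceeds $t$. Markov's inequality proves (c). ∎

A draw in epoch $n$ has *age* $A=a$ if it comes from buffer $n-a$.

**Lemma 2.** For every draw in epoch $n$ and every $1\le a\le n$, we have $\Pr(A\ge a\mid\mathcal G_{n-a})\le4^{1-a}$.

*Proof.* Put $b=a-1$. If $A\ge a$, buffers $n-b,\dots,n-1$ are used up. They can only have been used in epochs $n-b+1,\dots,n$, in which the agent makes $bmM$ draws. So at least $b/2$ of them are incomplete. Buffers with $t<1$ are always complete. By Lemma 1(c), successive conditioning and a union bound over subsets, the probability is at most $2^b64^{-b/2}=4^{-b}$. ∎

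**Lemma 3.** Let $\bar\rho$ be the maximum in (3), and let $\Delta_j=v_j-\nabla J(\theta_j)$. For every round $j$ of the last $E$ epochs,

$$(\mathbb E\|\Delta_j\|^2)^{1/2}\le C\Lambda(\bar\rho+2^{-E}).$$

*Proof.* We first show that every draw is conditionally fresh, although the length of a buffer depends on its contents. Give every pilot and every potential slot an independent random seed. Reveal all pilot seeds at the start, and reveal the seed of a slot when it is drawn. Order the draws by round, then by agent.

By induction, the revealed seeds determine the current iterate and the values $\vartheta$ and $p$ of all available buffers. They also determine which slot is drawn next. Indeed, whether a slot exists depends only on the earlier slots of its buffer, and these are drawn before it. So the next seed is independent of everything revealed.

Let $X$ be the summand of $u_{k,j}$ for one draw in epoch $n$, and put

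$$d_{k,j}=\nabla J_k(\theta_j)-(1-\beta)\nabla J_k(\theta_{j-1}).$$

By Lemma 1(a), the conditional mean $\bar X$ of $X$ is $d_{k,j}$ with $J_k$ replaced by $\mathbb E_\theta[R_k\mathbf 1\{S\le t_{k,n-A}\}]$. This also holds when $t_{k,n-A}<1$, since both are then zero. Applying (5) to $\varphi=R_k\mathbf 1\{S>t\}$ gives

$$\|\bar X-d_{k,j}\|\le\frac{2\Lambda}m\sum_{a=1}^n\mathbf 1\{A=a\}\Pr(S_k\ge t_{k,n-a}).\tag{6}$$

On the event $A=a$, the segment from $\theta_{j-1}$ to $\theta_j$ lies within distance $(a+1)/(4\Lambda)$ of $\vartheta_{n-a}$. By (4), $\|X\|\le Z(2\Lambda/m)e^{(a+1)/4}$. The conditional second moment of $Z$ is at most $\mu/p$ for that buffer, and it is zero if $t_{k,n-a}<1$. The ratio $\mu/p$ is $\mathcal G_{n-a}$-measurable. Lemmas 2 and 1(b) therefore yield

$$\mathbb E\|X\|^2\le\frac{C\Lambda^2M}{m}\sum_{a=1}^{n-1}e^{a/2}4^{-a}q_k(t_{k,n-a})^2.\tag{7}$$

Now write $\Delta_j=(1-\beta)\Delta_{j-1}+\xi_j+b_j$, where

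$$\xi_j=\sum_k\frac{w_k}M\sum_{\text{draws}}(X-\bar X),\qquad b_j=\sum_k\frac{w_k}M\sum_{\text{draws}}(\bar X-d_{k,j}).$$

We unroll this recursion and bound its three parts in $L^2$.

- *Noise.* The terms $X-\bar X$ are martingale differences. Since $e^{1/2}<4$, (7) gives $\mathbb E\|\xi_j\|^2\le C\Lambda^2\bar\rho^2/m$. As $\sum_{i\ge0}(1-\beta)^{2i}\le m$, the noise contributes at most $C\Lambda\bar\rho$.
- *Bias.* By (6), Lemma 2 and Minkowski's inequality, a round in epoch $r$ has $\|b_j\|_{L^2}\le(2\Lambda/m)(2\bar\rho+2^{1-r})$. The last term comes from buffer $0$. The contribution to a round in epoch $n$ is at most
$$4\Lambda\bar\rho+2\Lambda\sum_{r\le n}e^{1-(n-r)}2^{1-r}\le4\Lambda\bar\rho+C\Lambda2^{-n}.$$
- *Initial error.* This contributes at most $(1-\beta)^j\Lambda\le\Lambda e^{-E}$.

Since $n>E$, the lemma follows. ∎

*Proof of Theorem 1.* By (5), $J$ is $2\Lambda^2$-smooth, so

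$$J(\theta_{j+1})\ge J(\theta_j)+\eta\|v_j\|-\eta\|\Delta_j\|-\Lambda^2\eta^2.$$

Sum over the last $Em$ rounds and use $0\le J\le1$. With "avg" denoting the average over these rounds,

$$\bar v\le4\Lambda/E+\Lambda/(4m)+\operatorname{avg}\|\Delta_j\|.$$

At least half of these rounds are eligible for output. Hence

$$\mathbb E\|\nabla J(\hat\theta)\|^2\le8\,\mathbb E\bar v^2+4\operatorname{avg}\mathbb E\|\Delta_j\|^2.$$

Lemma 3 now gives (3).

For the second claim, take a partition into $n$ intervals whose value in (2) is at most $2\varepsilon^*$. If $n<10$, then $\varepsilon^*\ge1/20$ and $m=E=1$ suffices. Otherwise set $m=E=\min\{\lfloor n/10\rfloor,\lceil1/\varepsilon^*\rceil\}$, and form each epoch from at least five consecutive intervals. Fix five intervals of an epoch. Agent $k$'s budget in that epoch is at least its smallest work among the five. By monotonicity and the triangle inequality in (1), $\bar\rho\le5\max_i\rho(I_i)\le10\varepsilon^*$. Also $1/E\le C\varepsilon^*$, and there are $2E^2$ rounds. ∎

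## Appendix B. Proof of Theorem 2

We divide time into windows and construct a hidden chain with one stage per window. All approximately stationary points lie at the end of the chain. The signal that leads through stage $i$ is spread over the agents so that it cannot be used during window $i$.

### A. Windows and signals

Let $\varepsilon=\varepsilon^*(T)/2\le1$ and $T_0=0$. Let $T_i$ be the largest time in $[T_{i-1},T]$ with $\rho([T_{i-1},T_i])\ge\varepsilon$. It exists because $\rho$ is nonincreasing and left-continuous in the right endpoint.

If $T_i<T$, some agent performs at least one unit of work in this interval. Hence the process reaches $T_{n-1}=T$ for some $2\le n\le N$. Put $I_i=[T_{i-1},T_i)$ for $i<n$, and $I_n=\{T\}$. Every window has $\rho(I_i)\ge\varepsilon$.

The union of two consecutive windows among the first $n-1$ has $\rho<\varepsilon$. For $n\ge3$, merging windows in (2) gives $2\varepsilon\le\lfloor(n-1)/2\rfloor^{-1}+\varepsilon$. In all cases, therefore, $n\le4/\varepsilon$.

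In this appendix, let $t_{k,i}=W_k(I_i)$. Let $(\lambda_{k,i})_k$ be the unit vector proportional to $(w_kq_k(t_{k,i}))_k$. Define

$$\delta_{k,i}(S)=\frac{\varepsilon}{\rho(I_i)}\Big[\mathbf 1\{S\ge t_{k,i}\}+\lambda_{k,i}\min\big\{1,\sqrt{S/t_{k,i}}\big\}\Big]\in[0,2].$$

Then

$$\sum_kw_k\,\mathbb E\,\delta_{k,i}(S_k)=\varepsilon,\qquad\delta_{k,i}(S)^2\le\lambda_{k,i}^2\,S/t_{k,i}\quad\text{if }S<t_{k,i}.\tag{8}$$

### B. The hidden function

Let $L=\lceil C\log N\rceil$ with $C$ large. Set $r_0=10^{-3}$, $r_1=10^{-5}$, $r_2=2\cdot10^{-3}$ and $r_3=10^{-2}$. Draw $\xi_i$ uniformly from $[-r_0,r_0]^L$ and $z_i$ uniformly from $[0,1]^L$, all independently, for $1\le i\le n$. Put $\omega_i=(\xi_i,z_i)$ and $z_0=0$.

For $x\in[i-1,i]$, define $\zeta(x)$ and $\chi(x)$ by linear interpolation of the following values.

| $x-(i-1)$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
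| $\zeta$ | $z_{i-1}$ | $z_{i-1}+\xi_i$ | $z_{i-1}+\xi_i$ | $z_i$ | $z_i$ |
| $\chi$ | $1$ | $1$ | $0$ | $0$ | $1$ |

Let $\bar z(x)=z_{i-1}$ on the first half of this interval and $\bar z(x)=z_i$ on the second. The path $\zeta$ is $5$-Lipschitz in the maximum norm. Wherever $\chi>0$, we have $\|\bar z-\zeta\|_\infty\le r_0$.

Let $|\cdot|_\circ$ be the distance to $\mathbb Z$, and let $\operatorname{clip}$ be the projection onto $[0,1]$. For $y\in\mathbb R^L$, define

$$\Psi_r^+(y)=\frac1L\sum_j\operatorname{clip}\Big(2-\frac{|y_j|_\circ}r\Big),\qquad\Psi^-_r(y)=\Psi_r^+\big(y+\tfrac12\mathbf 1\big),\qquad\Gamma_r^\pm=\operatorname{clip}(8\Psi_r^\pm-3).$$

Let $\operatorname{tri}(u)$ be the $4n$-periodic function that equals $u$ on $[-n,n]$ and $2n-u$ on $[n,3n]$. At a point $(u,y)\in\mathbb R^{1+L}$, put $x=|\operatorname{tri}(u)|$ and evaluate $\zeta$, $\chi$ and $\bar z$ at $x$. Define

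$$g^\pm=\chi\,\Gamma^\pm_{r_2}(y-\bar z)+(1-\chi)\,\Gamma_{r_1}^\pm(y-\zeta),\qquad o^\pm=\operatorname{clip}\big(8\Psi^\pm_{r_3}(y-\zeta)-2\big),$$

$$h=\frac1L\sum_j\big(1-2|y_j-\zeta_j|_\circ\big)\in[0,1],$$

$$f_0=\tfrac12\operatorname{tri}(u+n)+(n+\operatorname{tri}(u))\,g^+-(n-\operatorname{tri}(u))\,g^-,$$

$$f_1=\big(o^++\operatorname{clip}(2-2x)\big)h-o^-(1-h).$$

These functions are continuous, since $\chi=0$ where $\bar z$ jumps. We have $|f_0|\le5n/2$ and $|f_1|\le2$. For an absolute constant $C_1\ge1$, the function $f_1$ is $C_1$-Lipschitz and $f_0$ is $C_1n$-Lipschitz in the maximum norm. Put $c_1=1/(4C_1)$ and $f=f_0+c_1f_1$.

A *box* is a ball of radius $10^{-7}$ in the maximum norm. Within a box, each $y_j-\zeta_j$ differs from its central value by at most $6\cdot10^{-7}$. If $g^+>0$ at a point, more than $3L/8$ coordinates satisfy $|y_j-\zeta_j|_\circ<2r_2+r_0=r_3/2$. The same holds for $g^-$ after a shift by $1/2$. Therefore

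$$g^\pm>0\text{ somewhere in a box}\quad\Longrightarrow\quad o^\pm=1\text{ on the whole box}.\tag{9}$$

Define the sets

$$\mathcal Z_i=\big\{i-\tfrac34\le x\le i-\tfrac14,\ (\Gamma_{r_1}^++\Gamma_{r_1}^-)(y-\zeta)>0\big\}\ \cup\ \big\{x\ge i-\tfrac14,\ o^++o^->0\big\}.$$

Since $\Gamma^\pm_{r_1}(y-\zeta)>0$ implies $o^\pm=1$, we have $\mathcal Z_{i+1}\subseteq\mathcal Z_i$.

**Lemma 4.** For any fixed point $a$, we have $\Pr(a\in\mathcal Z_i\mid\omega_1,\dots,\omega_{i-1})\le4e^{-L/32}$.

*Proof.* The coordinates of $\zeta(x)$ are conditionally independent.

For $x\in[i-\frac34,i-\frac14]$, each coordinate contains a coordinate of $\xi_i$ or of $z_i$ with a coefficient in $[\frac12,1]$. Its density modulo one is thus at most $1/r_0$. For $x\ge i-\frac14$, it contains a coordinate of some $z_{i'}$, $i'\ge i$, with such a coefficient. Its density modulo one is then at most $2$.

For each sign, membership requires more than $L/4$ coordinates to fall into prescribed arcs. These arcs have length $4r_1$ in the first case and $4r_3$ in the second. Each coordinate does so with probability at most $1/8$. Hoeffding's inequality bounds each of the four possibilities by $e^{-L/32}$. ∎

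**Lemma 5.** For every $a\notin\mathcal Z_n$, there is a signed coordinate direction along which the derivative of $f$ is at least $c_1/L$ almost everywhere in the box around $a$.

*Proof.* Suppose first that $x(a)>1/4$ and that $g^+=g^-=0$ on the box. The function $\operatorname{tri}(u+n)$ has corners only where $x=0$. So $f_0$ has constant slope $\pm1/2$ in $u$ on the box. As $|\partial_u(c_1f_1)|\le1/4$, the claim follows.

In all other cases, (9) shows that one of $o^+$, $o^-$ and $\operatorname{clip}(2-2x)$ equals one on the box. Also $x(a)<n-1/4$, because $a\notin\mathcal Z_n$ and $n\ge2$. Thus $\operatorname{tri}(u)$ is linear on the box. There are two possibilities.

*(i) At $a$, some $y_j-\zeta_j$ is farther than $r_1/2$ from $\frac12\mathbb Z$.* It then stays between the same two half-integers on the box. Move $y_j$ in the direction that decreases $|y_j-\zeta_j|_\circ$.

Then $h$ increases at rate $2/L$, the gates $g^+,o^+$ do not decrease, and the gates $g^-,o^-$ do not increase. For the terms centered at $\bar z$, this holds because $|\bar z_j-\zeta_j|\le r_2$, so $\zeta_j$ lies in the flat top of the bump. Since $n\pm\operatorname{tri}(u)\ge0$, the function $f_0$ does not decrease. The function $f_1$ increases at rate at least $(o^++o^-+\operatorname{clip}(2-2x))\,2/L\ge2/L$.

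*(ii) At $a$, every $y_j-\zeta_j$ is within $r_1/2$ of $\frac12\mathbb Z$.* Let $\psi$ be the fraction of these coordinates that are near $\mathbb Z$. Because $r_0+r_1\le r_2$, on the whole box we have

$$g^+=\operatorname{clip}(8\psi-3),\qquad g^-=\operatorname{clip}(8(1-\psi)-3).$$

These are constants, and their sum is at least one. Move $u$ in the direction that increases $\operatorname{tri}(u)$. Then $f$ increases at rate at least $1-\frac12-\frac14=\frac14$. ∎

### C. The MDPs and the policy class

All agents start in the same state and choose an action $a=(u,y)\in\mathbb R^{1+L}$. Let $i=\max\{1,\lceil x(a)\rceil\}$. The environment of agent $k$ draws $S$ from the law of $S_k$. It then draws a bit with success probability

$$P_k(a,S)=\frac12+\frac{\varepsilon f_0(a)+c_1\delta_{k,i}(S)f_1(a)}{100}\in[0.39,0.61].\tag{10}$$

The next state records $S$ and the bit, and the whole work $S$ is spent on this transition. The return equals the bit. Later actions have no effect, and the policy at later states does not depend on $\theta$.

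At the initial state, $\pi_\theta$ plays $\sigma\theta+\mathsf n$. The coordinates of $\mathsf n$ are independent, with density proportional to $\exp(-\sqrt{1+\kappa^2v^2})$ at $v$. The first two derivatives of this log-density are bounded by $\kappa$ and $\kappa^2$. So Assumption 1 holds with

$$\sigma=\frac{\min\{G,\sqrt F\}}{\kappa\sqrt{L+1}}.$$

By (8),

$$J(\theta)=\frac12+\frac{\varepsilon}{100}\,\mathbb Ef(\sigma\theta+\mathsf n).$$

The noise leaves the box around zero with probability at most $(L+1)e^{1-10^{-7}\kappa}$. Choose $\kappa=C\log N$ so that this is at most $c_1/(8C_1nL)$. Since $f$ is $2C_1n$-Lipschitz, Lemma 5 gives

$$\sigma\theta\notin\mathcal Z_n\quad\Longrightarrow\quad\|\nabla J(\theta)\|\ge\frac{\sigma\varepsilon c_1}{200L}\ge\frac{c\,\min\{G,\sqrt F\}}{\log^{5/2}N}\,\varepsilon^*(T).\tag{11}$$

### D. No algorithm reaches the last stage

Regard $\sigma\hat\theta$ as one more action, chosen at time $T$. Counting only the initial action of each rollout, there are at most $N$ actions in total. Let $\mathcal B_i$ be the event that an action chosen in $I_1\cup\dots\cup I_i$ lies in $\mathcal Z_i$, and let $\mathcal B_0=\emptyset$.

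Fix $i$. Obtain $f_0^{(i)}$ from $f_0$ by replacing $g^\pm$, for $x>i-1$, with

$$\chi\,\Gamma^\pm_{r_2}(y-z_{i-1})\,\mathbf 1\{x\le i-\tfrac12\}.$$

By (9) and the definition of $\mathcal Z_i$,

$$a\notin\mathcal Z_i\quad\Longrightarrow\quad f_0(a)=f_0^{(i)}(a),\ \text{ and }f_1(a)=0\text{ if }x(a)>i.\tag{12}$$

We compare the true experiment with two others.

- The *reference* experiment uses (10) for $x\le i-1$, and the success probability $\frac12+\varepsilon f_0^{(i)}/100$ for $x>i-1$.
- The *hybrid* experiment adds $c_1\delta_{k,i}(S)f_1/100$ to the reference probability, but only for rollouts that start in $I_i$ and have $i-1<x\le i$.

The reference experiment depends on $\omega$ only through $\omega_1,\dots,\omega_{i-1}$. Lemma 4 therefore gives $\Pr_{\rm ref}(\mathcal B_i)\le4Ne^{-L/32}$.

Run the true and hybrid experiments with the same random seeds, and suppose that $\mathcal B_i\setminus\mathcal B_{i-1}$ occurs in the true one. Consider an action that precedes the first action in $\mathcal Z_i$. Either it is chosen before $I_i$ and lies outside $\mathcal Z_{i-1}\supseteq\mathcal Z_i$, or it is chosen in $I_i$ and lies outside $\mathcal Z_i$. By (12), applied to $i-1$ and $i$, its success probability is the same in both experiments. So both experiments choose the same first action in $\mathcal Z_i$, and

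$$\Pr(\mathcal B_i\setminus\mathcal B_{i-1})\le\Pr\nolimits_{\rm hyb}(\mathcal B_i).$$

To compare the hybrid and reference experiments, condition on $\omega$, on the algorithm's seed, and on each agent's sequence of work requirements. The event $\mathcal B_i$ is then determined by the bits observed during $I_1\cup\dots\cup I_i$, taken in order of completion.

The conditional law of such a bit can differ between the two experiments only if its rollout both starts and finishes in $I_i$. There is no such rollout for $i=n$. For $i<n$, such a rollout has $S<t_{k,i}$, because $I_i$ is half-open and $W_k$ is strictly increasing. By (8), its conditional $\chi^2$-divergence is at most

$$\frac{(2c_1\delta_{k,i}(S)/100)^2}{0.23}\le\lambda_{k,i}^2\,\frac S{t_{k,i}}.$$

These rollouts use at most $t_{k,i}$ units of agent $k$'s work. So on every sample path, the conditional divergences $\chi_1^2,\chi_2^2,\dots$ sum to at most $\sum_k\lambda_{k,i}^2=1$.

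Let $\mathcal L$ be the likelihood ratio of the hybrid experiment to the reference experiment on these bits. As the bits arrive, $\mathcal L^2/\prod_j(1+\chi_j^2)$ is a martingale with mean one under the reference law. Hence $\mathbb E_{\rm ref}\mathcal L^2\le e$. Removing the conditioning and applying the Cauchy–Schwarz inequality gives

$$\Pr\nolimits_{\rm hyb}(\mathcal B_i)\le\big(e\Pr\nolimits_{\rm ref}(\mathcal B_i)\big)^{1/2}\le\sqrt{4eN}\,e^{-L/64}.$$

By the choice of $L$,

$$\Pr(\sigma\hat\theta\in\mathcal Z_n)\le\sum_{i=1}^n\Pr(\mathcal B_i\setminus\mathcal B_{i-1})\le N\sqrt{4eN}\,e^{-L/64}\le\frac14.$$

Some fixed $\omega$ therefore satisfies the same bound, and (11) completes the proof. ∎
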